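# The Exact Price of Boosting for Control of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret is lost when a controller is assembled from $N$ calls per round to a weak learner. For convex $\beta$-smooth losses with memory $H$, Agarwal, Brukhim, Hazan and Lu bounded this loss by $2\beta HD^2T/N$, where $D$ is the diameter of the action set. We improve the bound to $\lambda r^2T/(2N)+o(T)$ and remove the convexity assumption. Here $r$ is the radius of the action set, and $\lambda\le\beta H$ is the curvature of the total loss in a single action. For stable linear systems and smooth contracting nonlinear systems, $\lambda$ is bounded independently of $H$. A lower bound shows that the new coefficient, including its constant, is optimal for every $N$ and every stable linear system with actions in a ball.

## 1 Introduction

Boosting builds an accurate learner out of calls to a simple one. In online learning, a booster is given an algorithm with low regret against a class $\Pi$ on linear losses, and must compete with the convex hull of $\Pi$ on nonlinear losses. Beygelzimer, Hazan, Kale and Luo [3] showed that for smooth convex losses, a budget of $N$ calls per round costs additional regret of order $T/N$.

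Agarwal, Brukhim, Hazan and Lu [1] brought this idea to dynamical systems $x_{t+1}=f(x_t,u_t)+w_t$. They approximate each cost by a function of the last $H$ actions, and their algorithm DynaBoost 1 pays $2\beta HD^2T/N$ on top of the regret of its weak controllers. To our knowledge this is the best bound available for the problem. It has two limitations. It grows with $H$, which must itself grow if the approximation error is to vanish. Its proof also uses convexity of the losses in the actions, which generally fails for nonlinear $f$.

In this paper we remove both limitations and find the optimal coefficient of $T/N$.

**Dynamics as a filter.** A small committee approximates a convex combination of policies with some error. If the committee changes slowly, this error persists and the system accumulates it. Our boosters keep a large pool of learners and consult a fresh sample in each round. The errors are then independent over time, and the system responds only through the energy of its impulse response. The difficulty is to train the whole pool within the same budget of calls.

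**Boosting without convexity.** Gradient boosting can stall at a stationary point of a nonconvex loss. We instead use the weak learner to generate a finite set of experts, one of which follows any given policy in the convex hull. This needs an exponentially long horizon, and we prove that such a horizon is unavoidable. For convex losses we give a second, efficient algorithm.

**Calls vs. copies.** DynaBoost keeps $N$ copies of the weak learner and calls each of them in every round. Our algorithms make no more calls, but store more copies. This is necessary: we show that every booster with the DynaBoost architecture pays for the response of the system to a persistent input. The improvement therefore cannot come from a better analysis of DynaBoost.

## 2 Background and Setup

### 2.1 Non-stochastic Control

In round $t\in[T]$ the controller chooses $u_t$ in a compact convex set $\mathcal U\subset\mathbb R^d$ and pays $c_t(x_t,u_t)$. The state, which starts at $x_1=0$, moves to $x_{t+1}=f(x_t,u_t)+w_t$. The dynamics $f$ are known. The costs and perturbations are fixed in advance, and $(c_t,w_t)$ is revealed after round $t$.

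Let $r$ be the radius of the smallest ball containing $\mathcal U$. Its center lies in $\mathcal U$, and we take it as the origin. Jung's theorem gives $r^2\le D^2/2$, and $r=D/2$ for a ball.

A policy $\pi$ maps the *context* $\xi_t=(w_1,\dots,w_{t-1})$ to an action $u^\pi_t\in\mathcal U$. Convex combinations of policies are taken pointwise.

**Proxy losses.** Following [1], let $\hat x_t$ be the state obtained by resetting the system to $0$ at time $\max\{1,t-H+1\}$ and replaying the later actions and perturbations. Put
$$\ell_t(u)=c_t(\hat x_t,u_t),\qquad F(u)=\sum_{t=1}^T\ell_t(u).$$
The loss $\ell_t$ depends only on $u_{t-H+1},\dots,u_t$. Our theorems concern
$$\mathrm{Regret}=\mathbb E F(u)-\inf_{\pi\in\mathrm{conv}(\Pi)}F(u^\pi).$$

A sequence of actions has *$(H,\varepsilon)$-bounded memory* if $|c_t(x_t,u_t)-\ell_t(u)|\le\varepsilon$ for all $t$. When the played and comparator sequences have this property, the regret in true costs is within $2T\varepsilon$ of $\mathrm{Regret}$. Our boosters change their mixture of learners every round, so they need bounded memory for time-varying mixtures, whereas [1] assumes it for fixed ones. In the systems of Section 5, all sequences in $\mathcal U^T$ have bounded memory.

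**Impulse curvature.** Write $\nabla_s$ for the gradient in $u_s$, and $v^{[s]}$ for the sequence equal to $v$ at time $s$ and zero elsewhere.

**Assumption 2.1.** Each $\ell_t$ is differentiable. There are numbers $L_j$ and positive semidefinite matrices $\Gamma_j$, for $0\le j<H$, such that whenever $j<t$ and both $u$ and $u+v^{[t-j]}$ lie in $\mathcal U^T$,
$$\|\nabla_{t-j}\ell_t(u)\|\le L_j,\tag{1}$$
$$\ell_t(u+v^{[t-j]})\le\ell_t(u)+\langle\nabla_{t-j}\ell_t(u),v\rangle+\tfrac12v^\top\Gamma_jv.\tag{2}$$

We put $L=\sum_jL_j$, and call $\lambda=\|\sum_j\Gamma_j\|_{\mathrm{op}}$ the *impulse curvature*. By (1), each $\ell_t$ varies by at most $2rL$ on $\mathcal U^T$. A loss that is $\beta$-smooth in the sense of [1] satisfies (2) with $\Gamma_j=\beta I$, so one can always take $\lambda\le\beta H$.

### 2.2 Online Boosting

An *example* is a pair $(\xi,g)$ consisting of a context and a vector with $\|g\|\le1$. A *copy* of a learner holds an independent random seed $\omega$ and a list $S$ of examples, initially empty. A *prediction* on a context $\xi$ returns $h_{\omega,S}(\xi)\in\mathcal U$ and leaves the copy unchanged. An *update* appends an example to $S$.

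**Definition 2.2.** The map $h$ is a *weak learner* for $\Pi$ with regret $R(n)=o(n)$ if, for every fixed list $S=((\xi'_1,g_1),\dots,(\xi'_n,g_n))$ and every $\pi\in\Pi$,
$$\mathbb E_\omega\sum_{k=1}^n\big\langle g_k,\;h_{\omega,S_{<k}}(\xi'_k)-\pi(\xi'_k)\big\rangle\le R(n).\tag{3}$$

By linearity, (3) extends to $\pi\in\mathrm{conv}(\Pi)$. This is the memoryless learner of [3], with its guarantee taken in expectation as in [7]. Unlike the weak controllers of [1], it need not cope with losses that have memory, though it must accept contexts in any order.

A booster accesses $\Pi$ only through the weak learner. It knows $T$, $R$ and the constants above. It has *budget $N$* if it makes at most $N$ predictions and $N$ updates per round, as DynaBoost does.

**Earlier work.** For convex losses and a deterministic learner, one copy fed with gradients already competes with the convex hull [3]. The term $T/N$ is thus the price of allowing randomized learners, such as those that sample a policy from $\Pi$. Its order in $N$ is optimal for memoryless losses [3]. Later work treats learners with a multiplicative edge [8] and bandit feedback [5], again for convex losses without memory. Bhatia and Sridharan [4] give nonconstructive regret bounds under nonlinear dynamics. Xu [12] competes with general policy classes on linear systems by simulating the policies' trajectories. Neither of these two works imposes a budget of weak-learner calls.

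## 3 Algorithms and Main Results

Table 1 summarizes the bounds. All of them are against $\mathrm{conv}(\Pi)$ with budget $N$.

| Result | Losses | Regret |
|---|---|---|
| DynaBoost 1 [1] | convex | $\le 2\beta HD^2T/N$ plus weak-controller regret |
| Theorem 3.1 | possibly nonconvex | $\le\frac12\lambda r^2T/N+o(T)$ |
| Theorem 3.2 ($N\ge2$) | convex | $\le\frac94\lambda r^2T/N+160HL\,R(T/(160H))$ |
| Theorem 3.3 | convex quadratic | $\ge(\frac12-3\eta)\lambda r^2T/N$, for any small $\eta>0$ |

*Table 1: Main results, omitting truncation terms of order $T\varepsilon$.*

### 3.1 ScriptBoost: Optimal Boosting for Online Control

The first algorithm runs Hedge over short lists of corrections to the weak learner. Indexing experts by their corrections is an idea of Ben-David, Pál and Shalev-Shwartz [2], extended to real values in [10]. Approximating a mixture by a sample from it is Maurey's classical argument.

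Fix $\delta\in(0,1)$ and an integer $m$ with $R(m)<\delta rm/2$. Let $\mathcal V$ be a $\frac12$-net of the unit sphere of size at most $5^d$. For every $y\in\mathbb R^d$, some $g\in\mathcal V$ satisfies $\langle g,y\rangle\ge\|y\|/2$. Let $n$ be the least integer such that
$$n\ge m/\delta\qquad\text{and}\qquad m\ln(1+5^dHn)\le2\delta^2n.$$

A *script* is a set of at most $m$ triples $(e,j,g)\in[n]\times\{0,\dots,H-1\}\times\mathcal V$ with distinct values of $e$. The number $K$ of scripts is at most $(1+5^dHn)^m$. Set
$$J=\lceil\delta^{-2}\rceil,\qquad I=KJ(m+H),\qquad T_0=n\lceil(I+H)/\delta\rceil.$$
We use the convention $\xi_s=\xi_1$ for $s<1$.

**Algorithm 1 (ScriptBoost).** Divide time into $n$ epochs of length $P=\lfloor T/n\rfloor$, and play $0$ in any leftover rounds. In epoch $e$:

1. Play $0$ for $I$ rounds. During these rounds, using at most one call per round:
   - If $e>1$, draw $\tau_{e-1}$ uniformly from epoch $e-1$. For every script $\sigma$, compute $\ell_{\tau_{e-1}}(v^{e-1,\sigma})$ and give it to Hedge as the loss of $\sigma$.
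   - For every $\sigma$, form the list $S_e^\sigma$ of examples $(\xi_{\tau_{e'}-j},g)$ with $(e',j,g)\in\sigma$ and $e'<e$, ordered by $e'$. Train $J$ fresh copies on this list. Let $v_t^{e,\sigma}$ denote their average prediction on $\xi_t$, which is evaluated only when needed.
2. Draw a script $\sigma_e$ from Hedge.
3. In each remaining round $t$, sample $N$ of the $J$ copies of $\sigma_e$ uniformly with replacement. Play the average of their predictions on $\xi_t$.

Step 1 takes at most $KJH$ predictions and $KJm$ updates, so the algorithm has budget $N$.

**Theorem 3.1.** *Under Assumption 2.1, for every $N\ge1$ and $T\ge T_0$, Algorithm 1 satisfies*
$$\mathrm{Regret}\le\frac{\lambda r^2T}{2N}+10\,\delta rLT,$$
*and $\log T_0=O(m(d+\log(mH/\delta)))$. Letting $\delta$ decrease slowly with $T$ gives*
$$\mathrm{Regret}\le\frac{\lambda r^2T}{2N}+o(T).$$

Section 4 contains the proof.

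### 3.2 PhaseBoost: Efficient Boosting for Convex Losses

For convex losses we use a long Frank–Wolfe cascade of the kind in [1, 3]. To compute its gradients within budget, we evaluate each stage on only one random residue class of times modulo $H$. This is related to block-coordinate Frank–Wolfe [9], although we rescale the sampled block and allow infeasible training iterates. Rotating among banks of learners to absorb delay follows [11].

Suppose that each $\ell_t$ is convex and differentiable on all of $(\mathbb R^d)^T$, and that (2) holds there. Condition (1) is still required only on $\mathcal U^T$. Define
$$\tilde\ell_t(z)=\inf_y\Big\{\ell_t(y)+\sum_jL_j\|z_{t-j}-y_{t-j}\|\Big\},\qquad\tilde F=\sum_t\tilde\ell_t.$$
This is a convex program in $dH$ variables, and $\tilde\ell_t=\ell_t$ if (1) holds everywhere.

Choose $1\le N'<N$ and an epoch length $P$ divisible by $2H$. Put $M=N'P/2$ and $\eta_i=2/(i+1)$. We keep five banks of $M$ copies, and bank $e\bmod5$ serves epoch $e$. For $t$ in epoch $e$, let $a_t^i$ be the prediction on $\xi_t$ of copy $i$ of that bank, as the copy stands during epoch $e$.

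Given *phases* $\varphi\in(\mathbb Z/H\mathbb Z)^M$, define $z^0(\varphi)=0$ and
$$\hat a^i_t=Ha_t^i\,\mathbf 1[t\equiv\varphi_i \bmod H],\qquad z^i(\varphi)=(1-\eta_i)z^{i-1}(\varphi)+\eta_i\hat a^i.\tag{4}$$

**Algorithm 2 (PhaseBoost).** For each epoch $e$:

1. *Act, during epoch $e$.* In round $t$, draw $N-N'$ indices $i\in[M]$ independently, with probabilities proportional to $i$. Play the average of the corresponding $a_t^i$.
2. *Probe, during epoch $e+2$.* Draw a uniform time $\tau_e$ in epoch $e$ and fresh uniform phases $\varphi^e$. For all $i$, compute $g_e^i=\nabla_{\tau_e}\tilde F(z^{i-1}(\varphi^e))$.
3. *Update, during epoch $e+4$.* For all $i$, give the example $(\xi_{\tau_e},g_e^i/L)$ to copy $i$ of bank $e\bmod5$.

The probe needs $a_t^i$ only when $|t-\tau_e|<H$ and $t\equiv\varphi_i^e$. These are at most $2M=N'P$ predictions, made at a rate of $N'$ per round. They involve the banks of epochs $e-1,e,e+1$, which have not changed since those epochs. The losses it needs are known by the end of epoch $e+1$. The $M$ updates are also spread over an epoch, so the algorithm has budget $N$.

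**Theorem 3.2.** *Under the assumptions of this subsection, if $5P$ divides $T$, Algorithm 2 satisfies*
$$\mathrm{Regret}\le\frac{\lambda r^2T}{2}\left(\frac1{N-N'}+\frac{32H}{N'P}\right)+5PL\,R\!\left(\frac T{5P}\right).$$

Other horizons can be padded with zero losses. Taking $N'=\lceil N/2\rceil$ and $P=32H$ gives the bound in Table 1 with $O(NH)$ copies. Its first term is at most $\frac98\beta HD^2T/N$ even when $\lambda=\beta H$. Its second term has the same form as the regret $HL\,R(T/H)$ obtained by adapting a memoryless learner to delay $H$ as in [11].

If $R(n)=O(\sqrt n)$, taking $N'=1$ and $P$ of order $T^{1/3}$ gives regret $\frac{\lambda r^2T}{2(N-1)}+O(T^{2/3})$.

### 3.3 Lower Bounds

Let $\mathcal U$ be the ball of radius $r$, and let $q$ be any positive semidefinite quadratic form on $(\mathbb R^d)^H$. Consider the losses
$$\ell_t(u)=\tfrac12q(u_{t-H+1},\dots,u_t)-\langle b_t,u_t\rangle,\tag{5}$$
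with $u_s=0$ for $s<1$. We take the $\Gamma_j$ to be the diagonal blocks of $q$. For an integer $W\ge1$, let
$$\Lambda_W=\frac1W\max_\phi\sum_{t\in\mathbb Z}q(\phi_{t-H+1},\dots,\phi_t),$$
where $\phi$ ranges over sequences supported on $[W]$ with all $\|\phi_t\|\le1$. Note that $\Lambda_1=\lambda$.

Call a booster *lockstep* if it keeps $N$ copies and, in each round $t$, asks each for one prediction on $\xi_t$ and then updates each once. This is the architecture of DynaBoost.

**Theorem 3.3.** *Fix $q$, $N$, $W$ and $\eta\in(0,1/6)$. There is a constant $C$ such that the following holds for all $T\ge(H+W)/\eta$. Take any booster with budget $N$ if $W=1$, or any lockstep booster if $W>1$. Then there are a class $\Pi$, a weak learner with $R(n)=C\sqrt n$, and losses (5) for which*
$$\mathrm{Regret}\ge(1-6\eta)\frac{\Lambda_Wr^2T}{2N}.$$
*The linear terms satisfy $\|b_t\|\le2H(W+2H)\lambda r\,\eta^{-5/2}N^{-1/2}$.*

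The case $W=1$ matches Theorem 3.1. In particular, take $q=\beta\sum_j\|u_j\|^2$. For actions in a ball, the optimal coefficient of $T/N$ over all $\beta$-smooth losses is then $\beta HD^2/8$, which is one sixteenth of the coefficient in [1]. For a given system the gain can be far larger, as Section 5 shows.

The long horizon in Theorem 3.1 is also necessary. If $R(n)=O(r\sqrt{\kappa n})$ with $\kappa\ge2$, and $d,H,\delta$ are fixed, that theorem gives $\log T_0=O(\kappa\log\kappa)$.

**Proposition 3.4.** *Let $H=1$, $\mathcal U=[-1,1]$, $\kappa\ge1$ and $NT\le e^{\kappa/2}/4$. Every booster with budget $N$ has regret at least $T/4$ on some instance with losses $\pm u_t^2$ and $R(n)=O(\sqrt{\kappa n})$.*

We prove Theorem 3.1 in the next section and the other three results in the Appendix.

## 4 Proof of Theorem 3.1

We first bound the cost of sampling independently in each round.

**Lemma 4.1.** *Let $u_1,\dots,u_T$ be independent, each the average of $k$ i.i.d. points of $\mathcal U$. Let $\bar u=\mathbb Eu$. Then $\mathbb EF(u)\le F(\bar u)+\lambda r^2T/(2k)$.*

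*Proof.* Replace $\bar u_s$ by $u_s$, one time $s$ after another. At each replacement, apply (2) to the losses that involve time $s$. The linear terms have mean zero, because $u_s-\bar u_s$ is centered and independent of the other actions. The quadratic terms have total mean at most $\frac\lambda2\mathbb E\|u_s-\bar u_s\|^2\le\lambda r^2/(2k)$. ∎

*Proof of Theorem 3.1.* Fix $\pi\in\mathrm{conv}(\Pi)$. For the analysis, also draw $\tau_n$ uniformly from the last epoch.

**Removing the sampling.** The draws in step 3 affect neither the copies nor Hedge. Condition on all other randomness. The mean action $\bar u_t$ is $v_t^{e,\sigma_e}$ in step 3 of epoch $e$, and $0$ otherwise. Lemma 4.1 gives
$$\mathbb EF(u)\le\mathbb EF(\bar u)+\frac{\lambda r^2T}{2N}.\tag{6}$$

We have $\ell_t(\bar u)=\ell_t(v^{e,\sigma_e})$ for all $t$ in epoch $e$, except possibly its first $I+H$ rounds. These exceptions and the leftover rounds number at most $n(I+H)+n\le2\delta T$. The time $\tau_e$ is uniform in its epoch and independent of $v^{e,\sigma_e}$. Therefore
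$$\mathbb EF(\bar u)-F(u^\pi)\le4\delta rLT+P\,\mathbb E\sum_{e=1}^n\big[\ell_{\tau_e}(v^{e,\sigma_e})-\ell_{\tau_e}(u^\pi)\big].\tag{7}$$

**A script that follows $\pi$.** Condition on $\tau_1,\dots,\tau_n$, and write $\bar h_S=\mathbb E_\omega h_{\omega,S}$. We build lists $S_1,S_2,\dots$, starting with $S_1$ empty. Call epoch $e$ *bad* if some $0\le j<H$ satisfies
$$\|\bar h_{S_e}(\xi_{\tau_e-j})-\pi(\xi_{\tau_e-j})\|>\delta r.$$
In a bad epoch, choose such a $j$, and choose $g\in\mathcal V$ with
$$\big\langle g,\;\bar h_{S_e}(\xi_{\tau_e-j})-\pi(\xi_{\tau_e-j})\big\rangle\ge\delta r/2.$$
Record the triple $(e,j,g)$, and append $(\xi_{\tau_e-j},g)$ to $S_e$ to obtain $S_{e+1}$. In any other epoch, set $S_{e+1}=S_e$.

These lists do not depend on any seed. If there were $m$ bad epochs, then (3) applied to the first $m$ examples would give $m\delta r/2\le R(m)$, contrary to the choice of $m$. So the recorded triples form a script $\sigma^*$, and $S_e^{\sigma^*}=S_e$ for every $e$.

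Given the times, the $J$ copies of $\sigma^*$ in epoch $e$ have independent seeds. Hence, for every $t$,
$$\mathbb E\big[\|v_t^{e,\sigma^*}-\bar h_{S_e}(\xi_t)\|\;\big|\;\tau_1,\dots,\tau_n\big]\le r/\sqrt J\le\delta r.$$
By (1), an epoch that is not bad has conditional expected excess loss at most $2\delta rL$ at time $\tau_e$. A bad epoch has excess loss at most $2rL$. Since $m\le\delta n$,
$$\mathbb E\sum_e\big[\ell_{\tau_e}(v^{e,\sigma^*})-\ell_{\tau_e}(u^\pi)\big]\le2\delta rLn+2rLm\le4\delta rLn.\tag{8}$$

**Competing with that script.** On any $n$ loss vectors over $K$ experts, each with range at most $2rL$, the weighted loss of Hedge exceeds the loss of the best expert by at most $2rL\sqrt{(n/2)\ln K}$ [6, Theorem 2.2]. By the choice of $n$, this is at most $2\delta rLn$. The bound holds for every realization, so it applies to the random script $\sigma^*$. The loss vectors do not depend on the draws of the $\sigma_e$. Thus
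$$\mathbb E\sum_e\big[\ell_{\tau_e}(v^{e,\sigma_e})-\ell_{\tau_e}(v^{e,\sigma^*})\big]\le2\delta rLn.\tag{9}$$

Combining (6)–(9) with $nP\le T$ proves the regret bound. The estimate of $T_0$ follows from the bound on $K$, since $n$ is at most polynomial in $m,d,H,1/\delta$. Finally, $R$ is sublinear, so a suitable $m$ exists for every $\delta>0$. This gives the last claim. ∎

## 5 Case Studies

Throughout this section the perturbations are uniformly bounded.

### 5.1 Boosting for Nonlinear Dynamical Systems

DynaBoost does need convexity. Let $x_{t+1}=u_t^2$, $c_t(x,u)=-x$ and $\mathcal U=[-1,1]$. Let $\Pi$ consist of the constant policies, and let each weak controller be gradient descent started at $0$. Every gradient that DynaBoost computes is zero. It plays $0$ forever and has regret $T-1$, for every $N$.

Theorem 3.1 covers this example, and contracting systems in general. Suppose that $f$ is twice continuously differentiable and that, for all states and all actions in $\mathcal U$,
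$$\|\partial_xf\|\le1-\rho,\qquad\|\partial_uf\|\le\alpha,\qquad\|D^2f\|\le\nu,$$
where $\rho\in(0,1)$. All true and simulated states then lie in a bounded ball. Suppose that $\|\nabla c_t\|\le G$ and $\|\nabla^2c_t\|\le\beta_c$ there. Every action sequence has bounded memory with $\varepsilon=O((1-\rho)^{H-1})$.

Perturb one action in a unit direction. By the chain rule, the first and second derivatives of the state $j\ge1$ steps later have norms at most $\alpha_j$ and $\nu_j$, where
$$\alpha_j=\alpha(1-\rho)^{j-1},\qquad\nu_1=\nu,\qquad\nu_{j+1}=(1-\rho)\nu_j+\nu\alpha_j^2.$$
So (2) holds with $\Gamma_0=\beta_cI$ and $\Gamma_j=(\beta_c\alpha_j^2+G\nu_j)I$. Summing gives
$$\lambda\le\Big(\beta_c+\frac{G\nu}\rho\Big)\Big(1+\frac{\alpha^2}\rho\Big).$$
This bound does not depend on $H$. We may therefore let $H$ grow slowly with $T$, and Theorem 3.1 holds for the true costs with no truncation term.

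### 5.2 The Exact Price for Linear Systems

Let $x_{t+1}=Ax_t+Bu_t+w_t$, where $A$ has spectral radius less than one, and let $\mathcal U$ be the ball of radius $r$. Consider costs whose gradients are $\beta_c$-Lipschitz and uniformly bounded at the origin. Define
$$\lambda_\infty=\beta_c\Big(1+\Big\|\sum_{j\ge0}(A^jB)^\top A^jB\Big\|_{\mathrm{op}}\Big).$$
For a single input, $\lambda_\infty/\beta_c$ is the squared $\mathcal H_2$ norm of the map $u\mapsto(x,u)$.

**Corollary 5.1.** *Fix $N\ge1$. For every sublinear $R$, and all bounds on the perturbations and on the gradients at the origin, some booster with budget $N$ has regret in true costs at most*
$$\frac{\lambda_\infty r^2}{2N}\,T+o(T).$$
*No smaller coefficient of $T$ has this property, even for convex quadratic costs.*

*Proof.* Condition (2) holds with $\Gamma_0=\beta_cI$ and $\Gamma_j=\beta_c(A^{j-1}B)^\top A^{j-1}B$. As $H\to\infty$, the resulting $\lambda$ increases to $\lambda_\infty$, and the truncation error $\varepsilon$ tends to zero uniformly over action sequences. For the upper bound, apply Theorem 3.1 with $H\to\infty$ and $\delta\to0$ slowly.

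For the lower bound, take $w_t=0$ and
$$c_t(x,u)=\tfrac{\beta_c}2(\|x\|^2+\|u\|^2)-\langle b_t,u\rangle.$$
The proxy losses have the form (5), with exactly the matrices $\Gamma_j$ above, and $\varepsilon$ does not depend on $b_t$. For all large $T$, Theorem 3.3 with $W=1$ gives average regret at least $(1-6\eta)\lambda r^2/(2N)-2\varepsilon$. Now choose $H$ large and $\eta$ small. ∎

For these quadratic costs, the smoothness parameter of [1] is
$$\beta=\beta_c\max\Big\{1,\Big\|\sum_{j=0}^{H-2}A^jB(A^jB)^\top\Big\|_{\mathrm{op}}\Big\}.$$
Comparing traces gives $\lambda\le(d_x+1)\beta$, where $d_x$ is the dimension of the state. Our coefficient is therefore smaller than that of [1] by a factor of at least $16H/(d_x+1)$.

As an example, take $x_{t+1}=(1-\rho)x_t+u_t+w_t$ and $\beta_c=r=1$. The optimal limiting average regret is
$$\frac1{2N}\Big(1+\frac1{\rho(2-\rho)}\Big).$$
Now take $\phi\equiv1$ on $[W]$ in the definition of $\Lambda_W$, and let $W$ and then $H$ grow. Theorem 3.3 shows that no lockstep booster can guarantee less than $\frac1{2N}(1+\rho^{-2})$. The ratio of the two is unbounded as $\rho\to0$.

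## 6 Conclusions

With $N$ calls per round, boosting a controller costs at most $\lambda r^2/(2N)$ per round in the limit, whether or not the losses are convex. This is exact for every stable linear system with actions in a ball. We have not determined the optimal lower-order terms, or the least number of stored copies that attains the exact constant.

## A Appendix

### A.1 Proof of Theorem 3.2

**The extension.** For $u\in\mathcal U^T$ and any $y$, convexity and (1) give
$$\ell_t(y)\ge\ell_t(u)-\sum_jL_j\|u_{t-j}-y_{t-j}\|.$$
Hence $\tilde\ell_t=\ell_t$ on $\mathcal U^T$. The function $\tilde\ell_t$ is finite, convex, and $L_j$-Lipschitz in $z_{t-j}$.

Let $\Delta=v^{[t-j]}$. If $y$ nearly attains the infimum at $z$, use $y\pm\Delta$ at $z\pm\Delta$. Then (2) yields
$$\tilde\ell_t(z+\Delta)+\tilde\ell_t(z-\Delta)-2\tilde\ell_t(z)\le v^\top\Gamma_jv.$$
So all partial derivatives of the convex function $\tilde\ell_t$ exist, and it is differentiable. The same inequality shows that the continuous function $\theta\mapsto\frac{\theta^2}2v^\top\Gamma_jv-\tilde\ell_t(z+\theta\Delta)$ is midpoint convex, hence convex. Thus $\tilde\ell_t$ satisfies (1) and (2) everywhere. In particular $\|g_e^i\|\le L$, so the examples are admissible.

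**A norm adapted to the phases.** For a sequence $\Delta$, let $\Delta^{(p)}$ be its restriction to the times congruent to $p$ modulo $H$. Put $\|\Delta\|_*=\sum_p\|\Delta^{(p)}\|_2$. We claim that
$$\tilde F(z+\Delta)\le\tilde F(z)+\langle\nabla\tilde F(z),\Delta\rangle+\tfrac\lambda2\|\Delta\|_*^2.\tag{10}$$
If $\Delta$ is supported on one residue class, each loss sees at most one changed action, and (10) follows by summing (2). In general, put $\theta_p=\|\Delta^{(p)}\|_2/\|\Delta\|_*$ and write
$$z+\Delta=\sum_{p:\,\theta_p>0}\theta_p\big(z+\Delta^{(p)}/\theta_p\big).$$
Convexity and the one-class case then give (10).

By (4), $\|\hat a^i\|_*\le Hr\sqrt{T/H}=r\sqrt{HT}$. The same bound holds for every $z^i(\varphi)$.

**The weak-learning guarantee.** Fix $\pi\in\mathrm{conv}(\Pi)$. By induction on $i$, the examples given to stage $i$ depend only on the draws $(\tau_e,\varphi^e)$ and on the seeds of the stages before $i$. They are therefore independent of the seeds of stage $i$. Define the probes of the final epochs as if the algorithm continued past time $T$. Applying (3) to each of the five banks gives
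$$\mathbb E\sum_e\langle g_e^i,\,a^i_{\tau_e}-u^\pi_{\tau_e}\rangle\le5L\,R(T/(5P)).\tag{11}$$

By induction on $e$, the predictions $a_t^k$ for $t$ in epoch $e$ depend only on the seeds and on $(\tau_{e'},\varphi^{e'})$ for $e'\le e-5$. The $e$-th term of (11) involves predictions from epochs at most $e+1$. All such predictions are independent of $(\tau_e,\varphi^e)$.

Now draw uniform phases $\varphi$ independently of the entire run. From here on, $z^i$ and $\hat a^i$ refer to these phases. By the previous paragraph, the $e$-th term of (11) has expectation
$$\frac1P\,\mathbb E\sum_{t\in\text{epoch }e}\langle\nabla_t\tilde F(z^{i-1}),\,a_t^i-u_t^\pi\rangle.$$
Moreover, $\varphi_i$ is independent of $(z^{i-1},a^i)$, and the average of $\hat a^i$ over $\varphi_i$ is $a^i$. Hence
$$\mathbb E\langle\nabla\tilde F(z^{i-1}),\,\hat a^i-u^\pi\rangle\le\bar R:=5PL\,R(T/(5P)).\tag{12}$$

**The recursion.** Let $\Phi_i=\mathbb E\tilde F(z^i)-F(u^\pi)$. By (10), (12) and convexity,
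$$\Phi_i\le(1-\eta_i)\Phi_{i-1}+\eta_i\bar R+2\eta_i^2\lambda r^2HT.$$
Multiplying by $i(i+1)/2$ and summing over $i$ gives
$$\Phi_M\le\bar R+\frac{8\lambda r^2HT}{M+1}\le\bar R+\frac{16\lambda r^2HT}{N'P}.$$

Given all the predictions, the mean of $z^M$ is
$$\bar u=\sum_{i=1}^M\frac{2i}{M(M+1)}\,a^i\in\mathcal U^T.$$
By Jensen's inequality, $\mathbb EF(\bar u)\le\mathbb E\tilde F(z^M)$. The sequence $\bar u$ is also the conditional mean of the played actions, because the draws in step 1 do not affect training. Lemma 4.1 with $k=N-N'$ completes the proof. ∎

### A.2 Proof of Theorem 3.3

As in the lower bound of [3], the policies are tables of biased coins. We use a much smaller bias, together with linear terms matched to $q$, to obtain the exact constant.

**The instance.** Set
$$\gamma=\sqrt{\frac\eta N},\quad\theta=\frac r{\sqrt{N\eta}},\quad J=\Big\lceil\frac N\eta\Big\rceil,\quad p=\frac{\eta^2}{W+2H},\quad Z=W\Big\lceil\frac N{\eta^2}\Big\rceil.$$
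Let $Q$ be the positive semidefinite matrix with $u^\top Qu=\sum_{t\le T}q(u_{t-H+1},\dots,u_t)$.

Divide the initial rounds into $n_0=\lfloor(T-H)/W\rfloor$ blocks of length $W$. Let $\phi^k$ be a maximizer in the definition of $\Lambda_W$, shifted to block $k$. Then $(\phi^k)^\top Q\phi^k=W\Lambda_W$ and $n_0W\ge(1-\eta)T$.

Draw independent uniform signs $s_k$. Given these, draw independent signs $X_{jk}$ with mean $\gamma s_k$, for $j\in[J]$. The class $\Pi$ consists of $J$ policies that depend only on the time index of the context. Policy $j$ plays the sequence $r\sum_kX_{jk}\phi^k$, which is zero outside the blocks.

Finally, draw independent $\zeta_t\sim\mathrm{Bernoulli}(p)$, and put
$$y=\theta\sum_ks_k\phi^k,\qquad b_t=\frac{\zeta_t}p(Qy)_t.$$
The diagonal $d\times d$ blocks of $Q$ have norm at most $\lambda$, and since $Q\succeq0$, so do all its blocks. Each block row has fewer than $2H$ nonzero blocks. This gives the stated bound on $\|b_t\|$.

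**The weak learner.** The learner groups its examples into batches of $Z$. From each completed batch it retains one uniformly random example and passes it to Hedge over $\Pi$. It then samples a policy from Hedge and uses it throughout the next batch. Its first policy is uniform.

With a decreasing learning rate, Hedge has regret $O(r\sqrt{k\ln J})$ after any number $k$ of steps [6, Theorem 2.3]. On a fixed list, the expected regret of a completed batch is $Z$ times that of its retained example. The regret on $n$ examples is therefore at most
$$O(r\sqrt{nZ\ln J})+2r\min\{n,Z\}\le C\sqrt n,$$
where $C$ depends neither on $T$ nor on the table $X$.

**What the booster can learn.** We reveal the instance gradually, beginning with $\zeta$, all seeds, and the booster's coins. To *open* block $k$ means to reveal $s_k$ and all $X_{jk}$.

- First, open every block within distance less than $H$ of a time with $\zeta_t=1$. This determines all the $b_t$. The expected number of these openings is at most $p(W+2H)T/W$.
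- Then follow the run. Whenever a copy completes a batch, open the block of the retained context, if there is one. This happens at most $NT/Z$ times, and it determines the policy used by every copy.
- Whenever a prediction needs an unrevealed entry $X_{jk}$, reveal that entry.

At most $NT/W$ single entries are revealed. For $W=1$ this is the budget. For a lockstep booster it holds because $W$ divides $Z$, so each copy uses a single policy throughout a block.

Let $\mathcal G$ be all the revealed information. It determines the played sequence $u$. Let $\mu_k$ be the posterior mean of $s_k$ as the process unfolds, so that $\mu$ is a martingale starting at zero. Each step reveals variables from a single block, chosen using past information. The blocks therefore remain conditionally independent, and each step changes only one coordinate of $\mu$.

An opening has conditional mean squared increment at most $1$. For a single entry $X=X_{jk}$, the new posterior mean is an affine function of the sign $X$. The conditional mean squared increment is thus
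$$\frac{\mathrm{Cov}(s_k,X)^2}{\mathrm{Var}(X)}=\frac{\gamma^2(1-\mu_k^2)^2}{1-\gamma^2\mu_k^2}\le\gamma^2.$$

Put $\bar y=\mathbb E[y\mid\mathcal G]$. Orthogonality of martingale increments gives
$$\mathbb E\,\bar y^\top Q\bar y\le\theta^2W\Lambda_W\cdot\frac TW\Big(N\gamma^2+p(W+2H)+\frac{NW}Z\Big)\le(1+2\eta)\frac{\Lambda_Wr^2T}N.$$

**The booster's loss.** The coin $\zeta_t$ is independent of $(u_t,y)$, since $b_t$ is shown to the booster only after round $t$. Hence $\mathbb E\sum_t\langle b_t,u_t\rangle=\mathbb E\,y^\top Qu$. Conditioning on $\mathcal G$ and completing the square,
$$\mathbb EF(u)=\mathbb E\big[\tfrac12u^\top Qu-\bar y^\top Qu\big]\ge-\tfrac12\mathbb E\,\bar y^\top Q\bar y\ge-(1+2\eta)\frac{\Lambda_Wr^2T}{2N}.\tag{13}$$

**The comparator's loss.** The uniform mixture of the policies plays $u^*=r\sum_k\bar X_k\phi^k$, where $\bar X_k=\frac1J\sum_jX_{jk}$. The pairs $(s_k,\bar X_k)$ are centered, independent of each other, and independent of $\zeta$. They satisfy $\mathbb Es_k\bar X_k=\gamma$ and $\mathbb E\bar X_k^2\le\gamma^2+1/J\le2\eta/N$. Since $\theta r\gamma=r^2/N$,
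$$\mathbb EF(u^*)\le n_0W\Lambda_W\Big(\frac{\eta r^2}N-\frac{r^2}N\Big)\le-(1-2\eta)\frac{\Lambda_Wr^2T}N.\tag{14}$$

Subtracting (14) from (13) gives the claimed regret on average over $(s,X,\zeta)$. It therefore holds for some fixed instance. ∎

For large $T$, the lockstep bound also holds when the updates are bounded linear losses with memory $H$, as in [1]. Take $Z$ to be a multiple of $W$ of order $T^{1/3}$. The learner switches policies at most $T/Z$ times, so its regret on such losses is $O(T^{2/3})$. Each retained loss opens at most $H$ blocks, and the resulting $NHT/Z$ openings are eventually fewer than $\eta^2T/W$. The rest of the proof is unchanged.

### A.3 Proof of Proposition 3.4

Identify policies that depend only on time with vectors in $[-1,1]^T$, extended by zero after time $T$. Draw independent uniform signs $y_t$ and $s_t$, and set
$$\ell_t(u)=-y_tu_t^2,\qquad\pi_t^*=s_t\mathbf 1[y_t=1],\qquad\mathcal D=\{v\in[-1,1]^T:\|v\|_2\le\sqrt\kappa\}.$$
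Let $\Pi=\mathcal D\cup\{\pi^*\}$. Then $\mathbb EF(\pi^*)=-T/2$.

A list of examples defines a cumulative loss vector $g\in\mathbb R^T$. Call the list *revealing* if $\langle g,\pi^*\rangle<\min_{v\in\mathcal D}\langle g,v\rangle$. The weak learner runs online gradient descent on $\mathcal D$ until its list first becomes revealing. From then on it uses Hedge to combine $\pi^*$ with a restarted gradient descent.

Before the revealing example, $\pi^*$ is no better than the best point of $\mathcal D$. That example adds at most $2$ to the regret. Each of the two stages has regret $O(\sqrt{\kappa n})$, so $R(n)=O(\sqrt{\kappa n})$.

The support function of the intersection $\mathcal D$ is
$$\max_{v\in\mathcal D}\langle-g,v\rangle=\min_{g=g'+g''}\big(\|g'\|_1+\sqrt\kappa\,\|g''\|_2\big).$$
For a minimizing decomposition, a revealing list must satisfy $\langle-g'',\pi^*\rangle>\sqrt\kappa\|g''\|_2$. For fixed $g$ and $y$, Hoeffding's inequality bounds the probability of this event over $s$ by $e^{-\kappa/2}$.

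Consider a second run of the booster, with the same coins, in which the learner never leaves its first stage. This run does not depend on $s$. Its action $u_t$ is independent of $y_t$, so its expected loss is zero. It produces at most $NT$ nonempty lists, and it coincides with the real run unless one of them is revealing. That has probability at most $NTe^{-\kappa/2}\le1/4$.

The total losses of the two runs differ by at most $T$, so the real run has expected loss at least $-T/4$. Its expected regret is at least $T/4$, and some fixed choice of $(y,s)$ attains this bound. ∎
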